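# The Limits of Training Subset Selection for Two-View Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Vijayaraghavan, and Sontag use a $K$-nearest-neighbor graph to select weakly labeled training data. For binary labels and two conditionally independent views, they show that $\widetilde O(d/(\varepsilon^2S))$ examples give excess balanced error $\varepsilon$. Here $d$ is the VC dimension and $S$ combines the precision and coverage of the weak labels. We determine how far this can be improved when the graph is built on the weak view and has homophily $\lambda$ with respect to the true labels. The minimax sample size is

$$\Theta\left(\frac{d}{\varepsilon^2(S+\Lambda)}+\frac1{S\Delta^2}\right),\qquad \Lambda=\lambda^2\min\{1,K\Delta^2\},$$

where $\Delta$ is the best classifier's advantage over chance. With a good graph, the cost of poor weak labels is therefore added to the VC dimension instead of multiplying it. Pipelines that select, relabel, or reweight examples from the weak view still need $\Omega(d/(\varepsilon^2S))$ examples in the worst case, which can be the *square* of the optimum.

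The lower bounds assume that $S,\lambda,\Delta,\varepsilon/\Delta$ are below absolute constants, and that $d$ and the sample size $n$ are large relative to $K$. For selection followed by an arbitrary learner, $d$ must also be large relative to $\log n$. The optimal learner is given the parameters, and we do not claim it is computationally efficient.

## 1 Introduction

Weak supervision replaces hand labeling with rules that are often wrong and often silent. Lang, Vijayaraghavan, and Sontag [1] found that it pays to discard some of the resulting pseudolabels. They build a nearest-neighbor graph on a pretrained representation and use the *cut statistic* [2] to keep examples that agree with their neighbors. In a two-view model, they explain the gain by a sample size bound that is a product of two factors: the complexity of the classifier, and a penalty for low precision and coverage.

Their method rests on the premise that neighbors tend to have the same true label, but their bound does not use this premise. We ask what is achievable when the two-view model and the premise both hold.

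We show that the product can be replaced by a sum. The graph alone determines a near-optimal classifier up to swapping the two classes, and the weak labels need only supply that one bit. We prove matching upper and lower bounds with no logarithmic gap, both for general nearest-neighbor graphs and for graphs of bounded degree. The lower bounds hold in the parameter range (5) below.

We also show that the product is unavoidable for pipelines that first curate the data using the weak view and then train. In one example, every such pipeline needs order $d^2$ examples while order $d$ suffice. This happens even though the representation determines the true label and the weak-label errors are independent. The minimax gap is never more than quadratic.

## 2 Background

An example is a triple $(U,X,Y)$ with unobserved label $Y\in\{\pm1\}$. The *weak view* $U$, such as a radiology note, determines a pseudolabel $\hat Y\in\{-1,0,1\}$ and a Euclidean representation $\phi(U)$. The value $\hat Y=0$ means abstention. The *end model* reads only $X$, such as the X-ray.

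End models come from a class $\mathcal F$ of $\pm1$-valued functions with VC dimension $d\ge1$. We take $\mathcal F$ countable, to avoid measurability questions, and closed under negation. Adding negations raises the VC dimension to at most $2d+1$. Define

$$\Delta_f=\tfrac12\big(\mathbb E[f(X)\mid Y=1]-\mathbb E[f(X)\mid Y=-1]\big),\qquad \Delta^*=\sup_{f\in\mathcal F}\Delta_f,\qquad \mathcal E(f)=\Delta^*-\Delta_f .$$

The balanced error of $f$ is $(1-\Delta_f)/2$, so $\mathcal E(f)$ is twice its excess balanced error.

Let $\kappa=1-\mathbb P[Y=-1\mid\hat Y=1]-\mathbb P[Y=1\mid\hat Y=-1]$, assumed positive, and let $p=\min_{y=\pm1}\mathbb P[\hat Y=y]$. We call $\kappa^2p$ the *strength* of the weak labels. For conditionally independent views and strength $S$, Theorem 1 of [1] gives

$$\mathcal E(\hat f)\le\widetilde O\Big(\sqrt{d/(nS)}\Big).\tag{1}$$

Our learners receive $2n$ independent copies of $(U,X)$. On the first $n>K$ examples, we join $i$ and $j$ when either is among the $K$ nearest neighbors of the other in $\phi$, breaking ties by index. This is the graph of [1], unweighted and with uncovered examples included. Let $A$ be its adjacency matrix.

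Write $H=I-\mathbf 1\mathbf 1^\top/n$, and let $\bar y=Hy$ be the centered vector of true labels. The *homophily* of the sample is $\bar y^\top A\bar y/(nK)$. For a regular graph, $\bar y^\top A\bar y/4$ is the expected number of cut edges under the cut statistic's i.i.d. null hypothesis, minus the number cut by the true labels.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{off}(B)$ is $B$ with its diagonal set to zero. The symbols $c,C$ denote positive absolute constants.

**Related Work.** Shubham et al. [3] analyze the cut statistic by inserting nearest-neighbor guarantees from Bahri et al. [4] into (1). Chen et al. [5] use neighbors to extend coverage. These approaches improve the pseudolabels, which is the strategy that Theorem 2 limits. Lang et al. [6] weaken conditional independence to an expansion condition and bound the true error in terms of the weak-label error.

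The idea that conditional independence can reduce supervision to one bit is due to Balcan and Blum [7], who proved it for realizable co-training [8]. Training a model to agree across neighboring or similar examples is also established [9, 10, 11]. The closest minimax result we know is that of Zhang and Weinberger [12]. They estimate the mean of a Gaussian mixture whose hidden signs form a Markov chain, with rates tight up to logarithms. Our results cover arbitrary VC classes, class-conditional distributions, and neighbor graphs, without realizability or a model for the labels along edges. To our knowledge, the resulting sample size and the separation from subset selection are new.

## 3 Pipelines and Graph Training

We compare two kinds of *pipeline* with a method that trains on the graph directly. The first stage of a pipeline sees $U_1,\dots,U_{2n}$ and may perform any randomized computation on them.

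**Tagging pipelines.** The first stage gives each example one of $q$ tags. An arbitrary learner then receives, for each tag, the multiset of $X_i$ carrying it. With $q=3$, this includes every label model followed by entropy selection, the cut statistic, relabeling, or hard label propagation.

**Loss pipelines.** The first stage gives each example a loss $\ell_i:\{\pm1\}\to\mathbb R$. The second stage minimizes $\sum_i\ell_i(f(X_i))$ over $\mathcal F$ and is judged by its worst minimizer. This includes soft labels and example weights.

On the last $n$ examples, define

$$L(f)=\tfrac12\Big(\operatorname*{avg}_{i:\hat Y_i=1}f(X_i)-\operatorname*{avg}_{i:\hat Y_i=-1}f(X_i)\Big).$$

Maximizing $L$ is the learner behind (1). It is a pipeline of both kinds.

**Graph training.** This method takes a lower bound $\lambda$ on the homophily and has three steps.

1. *Control the hubs.* If the degrees are known to be at most $2K$, set $W=A$ and $a=\lambda nK$. Otherwise, orient each edge once, away from an endpoint that lists the other as a neighbor. This gives $A=R+R^\top$, where $R$ has at most $K$ ones per row. Let $\rho=32K/\lambda$, and let $\Pi$ project onto the left singular vectors of $R$ with singular value above $\rho$. Set
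$$W=\operatorname{off}\big((I-\Pi)R+R^\top(I-\Pi)+\rho\Pi\big),\qquad a=\lambda nK/2.\tag{2}$$

2. *Fit the graph.* Set
$$t=\min\Big\{\frac1{\|W\|},\frac a{8\|W\|_F^2}\Big\},\qquad V=W+t\operatorname{off}(W^2).\tag{3}$$
With $\bar f=H(f(X_i))_{i\le n}$, choose
$$\hat g\in\arg\max_{f\in\mathcal F}\ \bar f^\top V\bar f.\tag{4}$$

3. *Name the classes.* Output $\hat g$ if $L(\hat g)\ge0$, and $-\hat g$ otherwise.

Objective (4) is a global cut statistic of the end model's predictions. The $W^2$ term turns the main source of noise, $\|W\bar y\|$, into additional signal. The weak labels appear only in the last step.

## 4 Hard Examples

The lower bounds use three constructions that share an end-model view.

**End-model view.** Let $m=\lfloor(d-3)/2\rfloor$. Take $2m+3$ points shattered by $\mathcal F$, and name them $\perp$ and $(k,b)$ for $0\le k\le m$ and $b=\pm1$. Given hidden signs $\sigma_0,\dots,\sigma_m$, draw $X$ from $Y$ alone:

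$$\mathbb P[X=\perp\mid Y]=\tfrac12,\qquad \mathbb P[X=(k,b)\mid Y]=\pi_k\frac{1+\theta_kbY}2 .$$

Here $\pi_0=1/4$ and $\theta_0=4\Delta\sigma_0$. For $k\ge1$, we set $\pi_k=1/(4m)$ and $\theta_k=\tau\sigma_k$, where $\tau=20\varepsilon$.

For the weak view, fix any $\kappa_0,p_0\in(0,1/2]$ with $\kappa_0^2p_0=2S$. In each construction, $U=(\phi,\hat Y)$.

**Mixed clusters.** There are $M=\lfloor n/(8K)\rfloor$ clusters with hidden signs $s_1,\dots,s_M$. Draw a cluster $Z$ uniformly, and draw $\phi$ uniformly from $[3Z,3Z+1]$. Independently, let $\hat Y$ equal each of $\pm1$ with probability $p_0$. For a parameter $h\le1/2$, set

$$\mathbb E[Y\mid U]=hs_Z+\kappa_0\hat Y .$$

**Pure clusters.** Draw $Z$ and $\phi$ in the same way, and set $Y=s_Z$. Independently of $\phi$, the weak label is correct with probability $p_0(1+\kappa_0)$, wrong with probability $p_0(1-\kappa_0)$, and abstains otherwise. These conditions favor the cut statistic: the representation determines the label, and neighbors make independent errors.

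**Hubs.** Draw $Z\in\{\pm1\}$ uniformly, and draw $\hat Y$ independently as for mixed clusters. Let $e_0,e_1,\dots$ be orthonormal and let $C_0$ be a large constant. With probability $\nu=C_0K/n$, the example is a *hub*, with $\phi=2Ze_0$ and $Y=Z$. Otherwise, $\phi=2Ze_0+e_l$ for a uniform $l\in\{1,\dots,1000n^2\}$, and $\mathbb E[Y\mid U]=hZ+\kappa_0\hat Y$.

### 4.1 Discussion

**Why can't a pipeline exploit the clusters?** The graph shows that the members of a cluster tend to share a label, but it does not show which label. When coverage is low, most clusters contain no weak label, so a pipeline can only guess their signs.

**Why can graph training exploit them?** The product $f(X_i)f(X_j)$ along an edge does not require the cluster's sign. Because the same $f$ is used in every cluster, all of them contribute to learning it, and only a global sign remains unknown.

## 5 Theoretical Results: How Far Can Subset Selection Be Improved?

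**Assumption 1 (Conditional independence).** The views $U$ and $X$ are independent given $Y$.

**Assumption 2 (Good representation).** With probability at least $0.99$, the sample has homophily at least $\lambda$.

Fix $n$, $K$, and $S,\lambda,\Delta\in(0,1]$. Let $\mathcal P$ be the set of instances that satisfy both assumptions, have strength at least $S$, and have $\Delta^*\ge\Delta$. Let $\mathcal P_{\deg}\subset\mathcal P$ contain those whose graph almost surely has maximum degree at most $2K$. Define

$$N^*=\frac d{\varepsilon^2(S+\Lambda)}+\frac1{S\Delta^2},\qquad
\Lambda=\begin{cases}\lambda^2\min\{1,K\Delta^2\}&\text{for }\mathcal P,\\ \lambda\min\{1,K\lambda\Delta^2\}&\text{for }\mathcal P_{\deg}.\end{cases}$$

A learner *succeeds* on a class if $\mathcal E\le\varepsilon$ with probability at least $0.9$ on every instance. It *fails* if $\mathcal E>\varepsilon$ with probability at least $1/4$ on some instance. The lower bounds hold for every $\mathcal F$, in the range

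$$d\ge C,\quad K\le d,\quad n\ge CK,\quad S\le\tfrac1{16},\quad\lambda\le\tfrac18,\quad\Delta\le\tfrac18,\quad\varepsilon\le c\Delta.\tag{5}$$

**Theorem 1 (Optimal sample size).** *The following hold for each of $\mathcal P$ and $\mathcal P_{\deg}$.*

*(a) Let $0<\varepsilon\le\Delta$. Maximizing $L$ succeeds if $n\ge Cd/(\varepsilon^2S)$. Graph training succeeds if $n\ge C\big(d/(\varepsilon^2\Lambda)+1/(S\Delta^2)\big)$. In particular, one of them succeeds if $n\ge CN^*$.*

*(b) Under (5), every learner fails if $n\le cN^*$.*

When $\Lambda\le S$, no method improves (1) beyond its logarithms. When $\Lambda\gg S$ a large improvement is possible, but pipelines cannot obtain it.

**Theorem 2 (Pipelines).** *Assume (5). Consider any loss pipeline, or any tagging pipeline with $q(K+\log n)\le cd$.*

*(a) If $n\le cd/(\varepsilon^2S)$, the pipeline fails on $\mathcal P_{\deg}$, and hence on $\mathcal P$.*

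*(b) If $n\le cd/(\varepsilon^2KS)$, it fails even on the pure-cluster instances in $\mathcal P_{\deg}$.*

*For tagging pipelines, both statements remain true if the learner outputs up to $e^{cd}$ classifiers and is judged by the best one.*

The last statement covers tuning the selected fraction over the ten values used in [1], even with a perfect validation oracle. To see this, tag each example by its pseudolabel and its decile in the ranking.

**Corollary 1 (Quadratic gap).** *Fix $K$, $q$, $\lambda=\Delta=1/8$, and a small enough $\varepsilon$, and let $S=1/d$. There are $c',C'>0$ such that, for all large $d$ and all $n\in[C'd,\,c'd^2]$, graph training succeeds on $\mathcal P$, while every loss pipeline and every $q$-tag pipeline fails on pure clusters.*

This follows by substitution. The gap cannot be larger, because the two terms of $N^*$ have product at least $d/(2\varepsilon^2S)$. Hence $d/(\varepsilon^2S)\le2(N^*)^2$.

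The guarantee for graph training comes from a statement about general similarity matrices.

**Theorem 3.** *Suppose Assumption 1 holds and $\Delta^*>0$. Condition on $(U_i,Y_i)_{i\le n}$. Let $W$ be a symmetric matrix with zero diagonal, computed from these weak views, with $\bar y^\top W\bar y\ge a>0$. Put $D=d+\log(1/\delta)$. With probability at least $1-\delta$, the classifier defined by (3) and (4) satisfies*

$$\Delta^*-|\Delta_{\hat g}|\le C\left(\sqrt{\frac{D\|W\|}a}+\frac{\sqrt D\,\|W\|_F}{\Delta^*a}\right).$$

The proofs are in Appendix A.

## 6 Limitations, Societal Impact, and Conclusion

In the range we study, the precision/coverage bound of [1] is the exact worst-case cost of curating data before training. Training on the same neighbor graph can reduce that cost to its square root.

These results concern binary labels, balanced error, and exact conditional independence. The hard instances depend on $n$, as is usual for minimax bounds. Theorem 2 covers selectors that read only the weak view, as in the theory of [1]. It does not cover iterative co-training, or the experiments of [1], where the selector and end model share a representation. Graph training needs a lower bound on the homophily, and we give no efficient algorithm for (4).

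If both views encode a protected attribute, Assumption 1 can fail and graph training may learn that attribute instead of the label. Subgroup evaluation against true labels therefore remains necessary.

## References

[1] H. Lang, A. Vijayaraghavan, D. Sontag. Training subset selection for weak supervision. NeurIPS, 2022. arXiv:2206.02914.

[2] F. Muhlenbach, S. Lallich, D. Zighed. Identifying and handling mislabelled instances. *J. Intell. Inf. Syst.*, 2004.

[3] K. Shubham, P. Karjol, Kiran M K, Prathosh AP. Leveraging data symmetries to select an optimal subset of training data under label noise. arXiv:2605.01874, 2026.

[4] D. Bahri, H. Jiang, M. Gupta. Deep k-NN for noisy labels. ICML, 2020.

[5] M. Chen et al. Shoring up the foundations: Fusing model embeddings and weak supervision. UAI, 2022.

[6] H. Lang, D. Sontag, A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043, 2024.

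[7] M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. *J. ACM*, 2010.

[8] A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.

[9] W. Van Gansbeke et al. SCAN: Learning to classify images without labels. ECCV, 2020.

[10] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[11] H. Bao, G. Niu, M. Sugiyama. Classification from pairwise similarity and unlabeled data. ICML, 2018.

[12] Y. Zhang, N. Weinberger. Mean estimation in high-dimensional binary Markov Gaussian mixture models. arXiv:2206.02455, 2022.

[13] C. Scott, G. Blanchard, G. Handy. Classification with asymmetric label noise: Consistency and maximal denoising. COLT, 2013.

[14] A. Menon, B. van Rooyen, C. S. Ong, R. Williamson. Learning from corrupted binary labels via class-probability estimation. ICML, 2015.

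[15] S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 2008.

[16] F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.

[17] S. Dirksen. Tail bounds via generic chaining. *Electron. J. Probab.*, 2015.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[19] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[20] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

## A Proofs from Section 5

We prove the upper bounds first, then the lower bound for all learners, and then the lower bound for pipelines. The upper bounds use Lemmas 2 and 3, which are proved independently in Section A.4.

### A.1 Proofs of Theorems 3 and 1(a)

**Proof of Theorem 3.** After conditioning, the $X_i$ are independent and $\mathbb Ef(X_i)=c_f+\Delta_fy_i$, where $c_f$ does not depend on $i$. Let $\xi_f=(f(X_i)-\mathbb Ef(X_i))_{i\le n}$ and $a'=\bar y^\top V\bar y$. Then $\bar f=\Delta_f\bar y+H\xi_f$, so

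$$\bar f^\top V\bar f-a'\Delta_f^2=2\Delta_f\langle HV\bar y,\xi_f\rangle+\xi_f^\top HVH\xi_f.\tag{6}$$

Put $\omega=\|W\bar y\|$. Using $|\bar y_i|\le2$ and the choice of $t$,

$$a'\ge a+t\omega^2-4t\|W\|_F^2\ge a/2+t\omega^2,$$

$$\|V\|\le3\|W\|,\qquad\|V\|_F\le2\|W\|_F,\qquad\|V\bar y\|\le2\omega+2\|W\|_F .$$

The matrix $HVH-V$ has rank at most two and norm at most $2\|V\|$. The absolute diagonal entries of any matrix sum to at most its nuclear norm. Since $V$ has zero diagonal, $\sum_i|(HVH)_{ii}|\le4\|V\|$.

Apply Lemmas 2 and 3 with $r=D$, followed by Markov's inequality. With probability at least $1-\delta$, the absolute value of (6) is, for every $f$, at most

$$\eta=C\big(\Delta^*\sqrt D\,\omega+\sqrt D\,\|W\|_F+D\|W\|\big).$$

Optimality of $\hat g$ gives $a'\big((\Delta^*)^2-\Delta_{\hat g}^2\big)\le2\eta$. Therefore

$$\Delta^*-|\Delta_{\hat g}|\le\frac{2\eta}{a'\Delta^*}\le C\left(\frac{\sqrt D\,\omega}{a'}+\frac{\sqrt D\,\|W\|_F}{a\Delta^*}+\frac{D\|W\|}{a\Delta^*}\right).$$

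For the first term, the arithmetic–geometric mean inequality gives

$$\omega/a'\le(2at)^{-1/2}\le\sqrt{\|W\|/a}+2\|W\|_F/a .$$

The last term is $x^2/\Delta^*$, where $x=\sqrt{D\|W\|/a}$. If $x\le\Delta^*$, it is at most $x$. If $x>\Delta^*$, the theorem is trivial. ∎

**Proof of Theorem 1(a).** *The graph.* Condition on a sample with homophily at least $\lambda$. For $\mathcal P_{\deg}$, we have $\|A\|\le2K$ and $\|A\|_F^2\le2nK$. Theorem 3 with $\delta=0.01$ gives

$$\Delta^*-|\Delta_{\hat g}|\le C\sqrt{d/(n\Lambda)}.\tag{7}$$

For $\mathcal P$, let $W_0$ be the matrix inside $\operatorname{off}(\cdot)$ in (2). We have $\|R\|_F^2\le nK$, $\operatorname{rank}\Pi\le nK/\rho^2$, and $\|R\bar y\|^2\le4nK^2$. Completing the square,

$$\bar y^\top W_0\bar y=\bar y^\top A\bar y-2\langle\Pi\bar y,R\bar y\rangle+\rho\|\Pi\bar y\|^2\ge\lambda nK-4nK^2/\rho .$$

The diagonal of $W_0$ equals that of $W_0-A=\rho\Pi-\Pi R-R^\top\Pi$. This matrix has nuclear norm at most

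$$\rho\operatorname{rank}\Pi+2\sqrt{\operatorname{rank}\Pi}\,\|R\|_F\le3nK/\rho .$$

Removing the diagonal thus costs at most $12nK/\rho$, and $\bar y^\top W\bar y\ge\lambda nK-16nK^2/\rho=a$. Also $\|W\|\le6\rho$ and $\|W\|_F\le3\sqrt{nK}$. Theorem 3 again gives (7), now with the value of $\Lambda$ for $\mathcal P$.

*The weak labels.* Either sample size condition implies $np\ge nS\ge C$. With probability at least $0.99$, each nonzero pseudolabel then occurs at least $np/2$ times among the last $n$ examples. Condition on such pseudolabels. Then $L(f)=\sum_iv_if(X_i)$, with independent $X_i$ and $\|v\|^2\le1/(np)$.

By Assumption 1, $\mathbb E[f(X)\mid\hat Y]=c_f+\Delta_f\mathbb E[Y\mid\hat Y]$. Hence $\mathbb EL(f)=\kappa\Delta_f$, which is the identity of [13, 14] used in [1]. By Lemma 2, with probability $0.99$ every maximizer of $L$ has $\mathcal E\le C\sqrt{d/(nS)}$. This proves the first claim.

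For graph training, the sample size condition makes (7) at most $\varepsilon/2$, so $|\Delta_{\hat g}|\ge\Delta/2$. The last $n$ examples are independent of $\hat g$. By Hoeffding's inequality, step 3 picks the wrong sign with probability at most $\exp(-nS\Delta^2/8)\le0.01$. The failure probabilities sum to less than $0.1$.

For the final claim, maximize $L$ if $S\ge\Lambda$, and use graph training otherwise. ∎

### A.2 Proof of Theorem 1(b)

Draw all hidden signs $\sigma_k$ and $s_z$ independently and uniformly. We use Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and the following facts. A sign with mean $x$ has divergence between $x^2/2$ and $x^2$ from a fair sign. Consequently, for a fair sign $s$ and any observation $O$,

$$I(s;O)\le\mathbb E\big[\mathbb E[s\mid O]^2\big]\le2I(s;O).\tag{8}$$

Mutual information with $s$ is subadditive over observations that are independent given $s$.

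**Reduction to guessing signs.** This is Assouad's argument. Under (5), $|\theta_k|\le4\Delta\le1/2$ for all $k$, and

$$\Delta_f=\sum_{k=0}^m\pi_k\theta_k\frac{f(k,1)-f(k,-1)}2,\qquad\Delta^*=\Delta+\tau/4 .$$

Say that $f$ *misses* $k$ if $f(k,1)\ne\sigma_k$. Each miss adds at least $\pi_k|\theta_k|$ to $\mathcal E(f)$. So $\mathcal E(f)>\varepsilon$ if $f$ misses $0$, or if it misses at least $m/4$ of the other indices. If each $k\ge1$ is missed with probability at least $0.45$, the latter event has probability at least $(0.45-0.25)/0.75>0.266$.

We check below that the random instance lies in the required class with probability at least $0.989$. It therefore suffices to prove a miss probability of $0.45$, either for $k=0$ or for every $k\ge1$. This holds whenever the data distributions under $\sigma_k=\pm1$ are within total variation $0.1$.

**Lemma 1.** *In both cluster constructions, the maximum degree is almost surely at most $2K$. Put $h=1$ for pure clusters. There is an absolute $C_1$ such that, if $n\ge C_1\max\{K,h^{-2},K^{-1}h^{-4}\}$, the homophily is at least $h^2/2$ with probability at least $1-10^{-4}$ over $s$ and the sample.*

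*Proof.* On the line, an edge joins points at most $K$ positions apart, which bounds the degree.

At most $MK\le n/8$ points lie in clusters with $K$ or fewer sample points. Every other point lists only neighbors from its own cluster. So at least $7nK/8$ ordered adjacent pairs lie within clusters, and at most $nK/4$ cross between clusters. With $u_i=s_{Z_i}$, this gives $u^\top Au\ge5nK/8$.

Given $s$ and the representations, the $y_i$ are independent with means $hu_i$. Hence $y^\top Ay$ has conditional mean at least $5h^2nK/8$ and conditional variance at most $16h^2nK^2+4nK$. Moreover,

$$\bar y^\top A\bar y\ge y^\top Ay-\tfrac2n|\mathbf 1^\top y|\,|\mathbf 1^\top Ay|.\tag{9}$$

Let $w\in[0,1]^n$ be determined by the representations. Averaging over $s$ gives $\mathbb E\langle w,y\rangle^2\le n+h^2n^2/M\le n(1+16h^2K)$. Apply this to $\mathbf 1$ and $A\mathbf 1/(2K)$. By Cauchy–Schwarz, the subtracted term in (9) has mean at most $4K(1+16h^2K)$.

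For large $C_1$, Chebyshev's and Markov's inequalities bound both the fluctuation and the subtracted term by $h^2nK/16$, with the required probability. ∎

By Markov's inequality, Assumption 2 then holds at level $h^2/2$ for at least $99\%$ of the vectors $s$. Mixed clusters have strength $2S$ for every $s$.

If $n\le cN^*$, then $n$ is at most $2c$ times one of the two terms of $N^*$. We treat the terms separately. Write $X_i=(k_i,b_i)$, with $k_i=\perp$ when $X_i=\perp$. The indices $k_i$ are independent of the weak views, the labels, and the hidden signs.

**The term $1/(S\Delta^2)$.** Use mixed clusters with $h=1/2$. Reveal $s'=\sigma_0s$ and $\theta'=\sigma_0\theta$, which are independent of $\sigma_0$. Given these, the weak views, and the indices, the $b_i$ are independent under either value of $\sigma_0$, with means

$$\theta'_{k_i}\big(hs'_{Z_i}+\sigma_0\kappa_0\hat Y_i\big)\in[-\tfrac12,\tfrac12].$$

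The divergence between $\sigma_0=\pm1$ is at most $Cn\Delta^2S$. This is small enough when $n\le2c/(S\Delta^2)$.

**The first term, for $\mathcal P_{\deg}$.** Use mixed clusters with

$$h^2=\max\Big\{2\lambda,\ C_1/n,\ \sqrt{C_1/(nK)}\Big\}.$$

Under (5), $h\le1/2$ and Lemma 1 applies. Checking the three cases gives

$$nh^2\min\{1,Kh^2\Delta^2\}\le4n\Lambda+C_1.\tag{10}$$

Fix $k\ge1$ and the other coordinates of $\sigma$. Let $P_+,P_-,P_0$ be the laws of the data, averaged over $s$, for $\theta_k=\tau,-\tau,0$. Condition on the weak views and indices. First reveal the signs $b_i$ with $k_i\ne k$, which have the same law in all three cases. Then reveal the remaining signs one at a time.

Under $P_0$, each remaining sign is fair given the past. Under $P_\pm$, its conditional mean is $\pm\tau(h\mu_i+\kappa_0\hat Y_i)$, where $\mu_i$ is the current posterior mean of $s_{Z_i}$. The chain rule gives

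$$\mathrm{KL}(P_\pm\|P_0)\le2\tau^2\,\mathbb E\sum_{i:k_i=k}\big(h^2\mu_i^2+\kappa_0^2\hat Y_i^2\big).$$

Only signs from the same cluster affect $\mu_i$. They are independent given $s_{Z_i}$, and each carries information at most $Ch^2\Delta^2$ about it. Their expected number is at most $2n/M\le32K$. By (8),

$$\mathbb E[\mu_i^2\mid k_i=k]\le C\min\{1,Kh^2\Delta^2\}.$$

Combining this with (10),

$$\mathrm{KL}(P_\pm\|P_0)\le C\frac{\varepsilon^2}d\big(n(S+\Lambda)+C_1\big).$$

For $n\le2cd/(\varepsilon^2(S+\Lambda))$ and small $c$, both $P_+$ and $P_-$ are within total variation $0.05$ of $P_0$, as required.

**The first term, for $\mathcal P$.** If $K\Delta^2\le1$, the two definitions of $\Lambda$ agree and the previous case applies. Otherwise $\Lambda=\lambda^2$, and we use the hub construction. Under (5), $\nu\le1/4$, so the strength is $(1-\nu)^2\cdot2S\ge S$.

For large $C_0$, the following hold among the first $n$ examples with probability at least $0.995$:

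- the indices $l$ are distinct;
- each value of $Z$ has more than $K$ hubs;
- at most $n/2$ examples are hubs.

On this event, every point lists only hubs with its own value of $Z$. Hence $y^\top Ay\ge2K\sum_{i\text{ not a hub}}y_iZ_i$. Given the representations, the summands are independent with mean $h$. Also $|\mathbf 1^\top Ay|\le2nK$ and $\mathbb E(\mathbf 1^\top y)^2=n$.

By (9) and Chebyshev's inequality, the homophily is at least $h-C_2/\sqrt n$ with probability $0.99$, for an absolute $C_2$. Take $h=\lambda+C_2/\sqrt n$, which is at most $1/2$ under (5). The instance then lies in $\mathcal P$.

For $k\ge1$, the divergence between $\sigma_k=\pm1$, with the other signs fixed, is at most

$$Cn\pi_k\tau^2\,\mathbb E\big[\mathbb E[Y\mid U]^2\big]\le C\frac{\varepsilon^2}d\big(K+n(\lambda^2+S)\big).$$

This is small enough because $K\le d$, $\varepsilon\le c$, and $n\le2cd/(\varepsilon^2(S+\lambda^2))$. ∎

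### A.3 Proof of Theorem 2

For (a), use mixed clusters with $h=1/2$ and set $\Gamma=nS$. For (b), use pure clusters and set $\Gamma=nKS$. In both cases $\Gamma\le cd/\varepsilon^2$, and Lemma 1 gives Assumption 2 for $99\%$ of the vectors $s$.

We must also check the strength of pure clusters. Let $\bar s$ be the average cluster sign. Bayes' rule gives

$$p=p_0(1-\kappa_0|\bar s|),\qquad\kappa=\kappa_0\frac{1-\bar s^2}{1-\kappa_0^2\bar s^2}.$$

The strength is at least $S$ when $|\bar s|\le1/4$. This has probability at least $0.999$, because $n\ge CK$ makes $M$ large. So the reduction in Section A.2 applies.

**What the weak view reveals.** Let $\mathbf U$ denote all $2n$ weak views, and let $N_z$ count the examples in cluster $z$. Given $\mathbf U$, the cluster signs are independent. We claim that

$$\sum_i\mathbb E\big[\mathbb E[y_i\mid\mathbf U]^2\big]\le C\Gamma.\tag{11}$$

For mixed clusters, this follows from $\mathbb E[y_i\mid\mathbf U]=\kappa_0\hat Y_i$. For pure clusters, the left side is $\mathbb E\sum_zN_z\mu_z^2$, where $\mu_z=\mathbb E[s_z\mid\mathbf U]$. Each weak label carries information at most $2p_0\kappa_0^2=4S$ about its cluster's sign. By (8), the left side is at most $8S\,\mathbb E\sum_zN_z^2\le CnKS$.

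**Loss pipelines.** Since $\mathcal F$ shatters the support of $X$, one minimizer is given there by

$$f(x)=\operatorname{sign}\sum_{i:X_i=x}\big(\ell_i(-1)-\ell_i(1)\big),\qquad\operatorname{sign}(0)=1 .$$

Fix $k\ge1$. The value $f(k,1)$ depends only on $\mathbf U$, the pipeline's randomness, and the indicators $O_i=\mathbb 1[X_i=(k,1)]$. Put $s'=\sigma_ks$.

For mixed clusters, $(s',\mathbf U)$ is independent of $\sigma_k$, so we may reveal it. Under either value of $\sigma_k$, the $O_i$ are then independent with means

$$\tfrac12\pi_k\big(1+\tau hs'_{Z_i}+\sigma_k\tau\kappa_0\hat Y_i\big).$$

The divergence between $\sigma_k=\pm1$ is at most $C\pi_k\tau^2\Gamma$.

For pure clusters, condition on $\mathbf U$, and let $O^z$ collect the indicators in cluster $z$. Their law depends on the hidden signs only through $s'_z$. This is a fair sign with $\mathbb E[\sigma_k\mid s'_z]=\mu_zs'_z$. Thus $\mathbb E[\sigma_k\mid O^z]=\mu_z\mathbb E[s'_z\mid O^z]$, and (8) gives

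$$I(\sigma_k;O^z)\le2\mu_z^2\,I(s'_z;O^z)\le C\mu_z^2N_z\pi_k\tau^2 .$$

The $O^z$ are independent given $\sigma_k$. Summing over $z$ and using (11), the total information about $\sigma_k$ is at most $C\pi_k\tau^2\Gamma$.

In both cases the bound is at most $Cc$. For small $c$, index $k$ is therefore missed with probability at least $0.45$.

**Tagging pipelines.** Tags may depend on all the weak views, so the examples sharing a tag need not be i.i.d. We first show that the tags are nearly balanced, and then compare with a Poisson model.

Let tag $j$ contain $n_j$ examples, of which $n_{j,y}$ have true label $y$. Set $r_j=n_{j,1}-n_{j,-1}$ and $J=\sum_jr_j^2/n_j$, omitting empty tags.

Given $\mathbf U$ and the tags, labels in different clusters are independent. The conditional variance of $r_j$ is therefore at most $n_j\max_zN_z$. Its squared conditional mean is at most $n_j\sum_{i\text{ with tag }j}\mathbb E[y_i\mid\mathbf U]^2$. Also,

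$$\mathbb E\max_zN_z\le\log\big(M\,\mathbb Ee^{N_1}\big)\le\log n+64K .$$

By (11), $\mathbb EJ\le C\big(\Gamma+q(K+\log n)\big)$. So with probability at least $0.9$, we have $J\le Ccd/\varepsilon^2$. Condition on weak views, labels, and tags for which this holds. They are independent of $\sigma$.

The learner's input is determined by the $n_j$ and the number of copies of each $x\ne\perp$ in each tag. Among examples with tag $j$ and label $y$, the number with $X\ne\perp$ is $\mathrm{Bin}(n_{j,y},1/2)$. Replace each of these $2q$ variables by a $\mathrm{Poi}(n_{j,y}/2)$ variable, and extend the learner arbitrarily to the new inputs.

If $Q,Q'$ are independent $\mathrm{Poi}(N/2)$ variables, then $Q$ given $Q+Q'=N$ is $\mathrm{Bin}(N,1/2)$. By Stirling's formula,

$$\frac{\mathbb P[\mathrm{Bin}(N,1/2)=i]}{\mathbb P[Q=i]}=\frac{\mathbb P[Q'=N-i]}{\mathbb P[Q+Q'=N]}\le C .$$

Hence any event has probability at most $C^{2q}$ times its probability in the Poisson model.

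In the Poisson model, the counts are independent given $\sigma$. The count of $(k,b)$ in tag $j$ has mean $\pi_k(n_j+\theta_kbr_j)/2$. Since $\mathrm{KL}(\mathrm{Poi}(u)\|\mathrm{Poi}(v))\le(u-v)^2/v$, flipping $\sigma_k$ for $k\ge1$ gives divergence at most $C\pi_k\tau^2J\le Cc$.

The pairs consisting of $\sigma_k$ and the counts with index $k$ are independent across $k$. Let $\zeta_k$ be the smaller of the two posterior probabilities for $\sigma_k$. The $\zeta_k$ are independent, and $\mathbb E\zeta_k\ge0.45$ for small $c$. Given the data, the $\sigma_k$ are independent, and any output misses $k$ with probability at least $\zeta_k$. Its number of misses $F$ among $1,\dots,m$ thus satisfies

$$\mathbb E\,2^{-F}\le\prod_{k=1}^m\big(1-\mathbb E\zeta_k/2\big)\le0.775^m,\qquad\mathbb P[F<m/4]\le\big(2^{1/4}\cdot0.775\big)^m\le0.93^m .$$

Return to the original model and take a union bound over $e^{cd}$ outputs. The probability that any of them has $\mathcal E\le\varepsilon$ is at most $e^{cd}C^{2q}0.93^m$. This is below $0.1$, because $q\le cd$ and $d\ge C$. The overall probability of $\mathcal E>\varepsilon$ is therefore at least $0.8$. Discarding the instances outside the class, which have probability at most $0.011$, completes the proof. ∎

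### A.4 A uniform bound for quadratic forms: Notation and result

This section does not depend on the preceding ones. Let $X_1,\dots,X_n$ be independent, not necessarily identically distributed. Let $\mathcal F$ be a countable class of $\pm1$-valued functions with VC dimension at most $d$, where $d\ge1$. Define

$$\xi_f=\big(f(X_i)-\mathbb Ef(X_i)\big)_{i\le n},\qquad\Phi(v)=\sup_f|\langle v,\xi_f\rangle| .$$

Note that $\Phi$ is a seminorm. The first lemma is standard.

**Lemma 2.** *For $v\in\mathbb R^n$ and $r\ge d$, we have $\|\Phi(v)\|_{L_r}\le C\sqrt r\,\|v\|$.*

*Proof.* Assume $v\ne0$. Under every probability measure, $\mathcal F$ has an $L_2$ cover of radius $u\le1$ and size at most $(C/u)^{Cd}$ [18, Section 8.3]. Apply this to the measure with mass $v_i^2/\|v\|^2$ at $X_i$. Symmetrization and Dudley's entropy integral give $\mathbb E\Phi(v)\le C\sqrt d\,\|v\|$. Changing $X_i$ changes $\Phi(v)$ by at most $2|v_i|$, so the bounded differences inequality gives the moment bound. ∎

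The next lemma is a Hanson–Wright inequality that is uniform over $\mathcal F$. Related bounds treat unweighted U-processes [15] and general chaos processes [16]. We need arbitrary weights and no logarithmic loss.

**Lemma 3.** *For every symmetric matrix $B$ and every $r\ge d$,*

$$\Big\|\sup_f|\xi_f^\top B\xi_f|\Big\|_{L_r}\le C\big(\sqrt r\,\|B\|_F+r\|B\|\big)+4\sum_i|B_{ii}| .$$

*Proof.* For bounded $T\subset\mathbb R^n$, let $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$ with $g$ standard Gaussian, and let $\operatorname{rad}T=\sup_{v\in T}\|v\|$. We use two published results.

- *Majorizing measures* [19]. For finite $T$, there are sets $T_k\subset T$ with $|T_k|\le2^{2^k}$ and $\sup_{v\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(v,T_k)\le Cw(T)$.
- *Decoupling* [20, Theorem 3.1.1]. Let $X'$ be an independent copy of $X$, and let the kernels $h_{ij}$ be bounded with values in a separable Banach space. For $r\ge1$, the $L_r$ norm of $\sum_{i\ne j}h_{ij}(X_i,X_j)$ is at most $C$ times that of $\sum_{i\ne j}h_{ij}(X_i,X'_j)$.

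We first show that, for every bounded deterministic $T$,

$$\Big\|\sup_{v\in T}\Phi(v)\Big\|_{L_r}\le C\big(w(T)+\sqrt r\operatorname{rad}T\big).\tag{12}$$

By continuity and monotone convergence, we may take $T$ finite. As in [17], we start the chain at a level that depends on $r$. Choose $k_0$ with $2r\le2^{k_0}<4r$. The vectors of level $k_0$ are the points of $T_{k_0}$. For $k>k_0$, the vectors of level $k$ are the differences between a point of $T_k$ and a point of $T_{k-1}$. Level $k$ has at most $4^{2^k}$ vectors.

Let $\Psi$ be the supremum of $\Phi(u)/(2^{k/2}\|u\|)$ over all $k\ge k_0$ and all nonzero $u$ of level $k$. Apply Lemma 2 with moment $2^k$, Markov's inequality, and a union bound. For $x\ge8C$,

$$\mathbb P[\Psi>x]\le\sum_{k\ge k_0}(4C/x)^{2^k}\le2(4C/x)^{2r}.$$

Hence $\|\Psi\|_{L_r}$ is bounded by an absolute constant. Telescoping each $v\in T$ along its nearest points in $T_{k_0},T_{k_0+1},\dots$ gives $\Phi(v)\le C\Psi\cdot\big(\sqrt r\operatorname{rad}T+w(T)\big)$. This proves (12).

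The diagonal of $B$ contributes at most $4\sum_i|B_{ii}|$ to the quadratic form. Removing it does not increase $\|B\|_F$ and at most doubles $\|B\|$, so assume it is zero.

Apply decoupling to finite subsets of $\mathcal F$ with the maximum norm, and pass to the limit. With primes denoting the independent copy, it remains to bound

$$\sup_{f,\tilde f}|\xi_f^\top B\xi'_{\tilde f}|=\sup_{v\in T}\Phi(v),\qquad T=\{B\xi'_{\tilde f}:\tilde f\in\mathcal F\}.$$

Applying (12) conditionally on $X'$ bounds its $L_r$ norm by $C\big(\|w(T)\|_{L_r}+\sqrt r\,\|\operatorname{rad}T\|_{L_r}\big)$.

For the width, $w(T)\le\mathbb E_g\Phi'(Bg)$. Minkowski's inequality and Lemma 2 give

$$\|w(T)\|_{L_r}\le C\sqrt r\,\mathbb E\|Bg\|\le C\sqrt r\,\|B\|_F .$$

For the radius, $\operatorname{rad}T=\sup_{\|u\|\le1}\Phi'(Bu)$. The ellipsoid $\{Bu:\|u\|\le1\}$ has width at most $\|B\|_F$ and radius $\|B\|$. A second application of (12) gives

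$$\|\operatorname{rad}T\|_{L_r}\le C\big(\|B\|_F+\sqrt r\,\|B\|\big).$$

Combining these two bounds proves the lemma. ∎
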